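\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{question}{Question}
\newtheorem*{simplified}{Theorem (simplified)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\op}{^{\otimes p}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Nonlinear Matrix Completion in Polynomial Time\\ at the Exact Sampling Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matrix whose columns lie on an algebraic variety can have full rank even though its order-$p$ tensorization has small rank $R$. Counting degrees of freedom suggests that such a matrix can be completed from $m$ random entries per column as soon as $\binom{m+p-1}{p}>R$. The known guarantees for tensorization require more entries, use exponentially many columns, and do not provide an efficient algorithm. We prove that the count gives the exact threshold and that the threshold is attained in polynomial time. The result holds for every variety in generic coordinates, every tensor order and every ambient dimension, provided the tensorized columns are incoherent. The number of columns is polynomial in the dimension of the tensor space and does not depend on any condition number. When restriction to $m$ coordinates preserves the tensorized rank, incoherence can be replaced by general position of the columns. Our algorithm also succeeds on varieties for which low-rank completion of the tensorized matrix fails as soon as one entry is missing.
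\end{abstract}

\section{Introduction}

Low-rank matrix completion (LRMC) fills in missing entries by using linear equations that all the columns satisfy \cite{CR}. Many data sets satisfy few linear equations but many polynomial ones. Their columns lie on an algebraic variety, such as a union of subspaces (UoS), and the data matrix may have full rank.

These polynomial equations become linear if each column $x\in\R^d$ is replaced by the vector $x\op$ of its $D=\binom{d+p-1}{p}$ monomials of degree $p$. The resulting \emph{tensorized matrix} has some rank $R$, often far below $D$. A column with $m$ observed entries reveals $M=\binom{m+p-1}{p}$ monomials. A count of degrees of freedom in \cite{OWNB}, and a similar count in \cite{FZU}, predicts that with enough columns the matrix can be completed when
\begin{equation}\label{eq:count}
\binom{m+p-1}{p}>R .
\end{equation}

Ongie, Pimentel-Alarc\'on, Balzano, Willett and Nowak \cite{LADMC} put this idea on a rigorous footing. Their method, low algebraic dimension matrix completion (LADMC), applies LRMC to the tensorized matrix. Let $m_0$ be the least $m$ satisfying \eqref{eq:count}. For several families of generic unions of $r$-dimensional subspaces, they proved that $\max\{m_0,2r\}+p$ entries per column identify the column space of the tensorized matrix. Three issues remained.
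\begin{itemize}
\item They showed that \eqref{eq:count} does not always suffice to identify that column space. This left open whether it suffices to complete the matrix, and what the threshold is for general varieties.
\item Their argument needs many copies of each of the $\binom dm$ observation patterns, and gives a bound of $O(Rd^m\log d)$ columns.
\item The guarantee concerns uniqueness. No algorithm was shown to find the completion from polynomially many columns.
\end{itemize}
We resolve all three.

\begin{simplified}
Let $X\in\R^{d\times N}$ be in generic coordinates, and suppose that its order-$p$ tensorization has rank at most $R$ and a row space of coherence at most $\mu$. Observe $m$ uniformly random entries of each column. If \eqref{eq:count} holds and $N$ exceeds a fixed polynomial in $\mu$ and $D$, then with high probability a polynomial-time algorithm recovers every entry of $X$. If \eqref{eq:count} fails and $m<d$, then no estimator has this guarantee, however large $N$ is.
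\end{simplified}

The formal statements are Theorem~\ref{thm:main} and Proposition~\ref{prop:lower}. Integer matrices are recovered exactly, and for real matrices the error decreases geometrically with the number of iterations. The variety may be singular or reducible, and no incoherence is required of the column space. If restriction to $m$ coordinates preserves the tensorized rank, as is assumed in \cite[Theorem 1]{LADMC}, then the coherence bound can be replaced by general position of the columns.

The proof has two parts. The first is algebraic. We work with the \emph{local equations} of the data, those that involve at most $m$ variables. They need not span all the equations of degree $p$. We show that they nevertheless determine every missing entry as soon as one of them exists.

The second part is an algorithm that learns the local equations, although a typical observation pattern never occurs in the sample. It maintains an ellipsoid that contains the tensorized data. Each step reduces the volume of the ellipsoid, at a rate governed by the average number of local equations still to be found. A Cauchy--Schwarz inequality shows that the data stay inside.

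Section~\ref{sec:setup} gives the algorithm and the assumptions. Section~\ref{sec:theory} contains the necessary and sufficient conditions and their consequences. The main proofs are in the appendices.

\subsection{Related Work}

The closest work is \cite{LADMC}. The algorithms of \cite{OWNB,FZU} minimize nonconvex surrogates for the tensorized rank and have no recovery guarantee. Goyens, Cartis and Eftekhari \cite{GCE} prove convergence to stationary points for a related formulation. For UoS, the method of \cite{EBN} completes columns from $O(r\log^2d)$ entries, under incoherence and separation assumptions and with superpolynomially many columns. For generic data, $r+1$ entries per column determine a low-rank matrix \cite{PBN} or a UoS matrix \cite{PN}, but those results are not algorithmic. Guarantees for nuclear norm minimization, from \cite{CR} to the order-optimal bounds of \cite{Yan}, assume uniformly sampled entries and two-sided incoherence, and hold up to constant or logarithmic factors. Moment estimators for wide incomplete matrices \cite{Lounici,CLV} use very few entries per column, but their error decays only polynomially in $N$.

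We use several existing ideas. The two forms of our update are modifications of the Gaussian EM step \cite{DLR} and of Tyler's estimator \cite{Tyler}, which was extended to incomplete data in \cite{FJ}. Comparing a bounded trace with a growing determinant is familiar from ellipsoid and rescaling methods, for example \cite{DV}. Lemma~\ref{lem:weights} is a version of the radial isotropy theorem of Barthe and Forster \cite{Barthe,Forster}, which was applied to subspace recovery in \cite{HM}. Reading off one coordinate from a regularized Christoffel--Darboux polynomial follows \cite{MPWHL}.

\section{Setup and Algorithm}\label{sec:setup}

Fix $p\ge1$ and $1\le m<d$. Let $X=[x_1,\dots,x_N]\in\R^{d\times N}$ be nonzero. A \emph{pattern} is an $m$-element subset $\omega$ of $\{1,\dots,d\}$. We observe $x_j$ on $\omega_j$, where $\omega_1,\dots,\omega_N$ are independent uniformly random patterns. Put
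\[
y_j=x_j\op\in\R^D,\qquad X\op=[y_1,\dots,y_N],\qquad R=\rank X\op .
\]
A form $f$ of degree $p$ is identified with its coefficient vector, so that $f(x)=f^\T x\op$.

For a $D\times D$ matrix $A$ and a set $\omega$ of coordinates, $A_\omega$ is the principal submatrix indexed by the monomials in the variables of $\omega$. For $A\succ0$, we pad $A_\omega^{-1}$ with zeros to size $D\times D$. The matrix $A^{1/2}A_\omega^{-1}A^{1/2}$ is then an orthogonal projection, so
\begin{equation}\label{eq:proj}
A_\omega^{-1}AA_\omega^{-1}=A_\omega^{-1},\qquad 0\preceq A_\omega^{-1}\preceq A^{-1}.
\end{equation}

The vector $b_j=A_{\omega_j}^{-1}y_j$ depends only on observed entries. Given $\eps>0$, define
\[
\Lambda=\frac1N\sum_j(A+\eps I)_{\omega_j}^{-1},\qquad
\Gamma_{\rm pool}=\frac{\sum_jb_jb_j^\T}{\sum_jb_j^\T y_j},\qquad
\Gamma_{\rm col}=\frac1N\sum_j\frac{b_jb_j^\T}{b_j^\T y_j}.
\]
Either choice of $\Gamma$ is positive semidefinite, and $\tr(A\Gamma)=1$ by \eqref{eq:proj}. The quantity
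\begin{equation}\label{eq:soft}
\rho(A)=\tr(A\Lambda)=\frac1N\sum_{j=1}^N\sum_{i=1}^M\frac{\lambda_i(A_{\omega_j})}{\lambda_i(A_{\omega_j})+\eps}
\end{equation}
is the average numerical rank of the observed blocks of $A$. Here $\lambda_1\ge\lambda_2\ge\cdots$ are eigenvalues. The algorithm uses the constants
\[
\eta=\frac1{16D},\qquad \zeta=\frac{\eta}{4D},\qquad h=\frac{\eta}{4D^2}.
\]

\begin{algorithm}[ht]
\caption{Completion from local equations.}\label{alg}
\textbf{Input:} The observed entries, the order $p$, a parameter $\eps\in(0,1/2]$, and a choice of $\Gamma$.

\smallskip
\textbf{Tensorize:} Form the observed monomials of each column.

\smallskip
\textbf{Rescale:} For $k=1,\dots,M-1$, do the following. Set $A=\eps^{-1}I$. While $\rho(A)>k+\eta$, update
\begin{equation}\label{eq:update}
A^{-1}\ \leftarrow\ \frac{A^{-1}+h(\Lambda-k\Gamma)}{1+h\zeta}.
\end{equation}
If the final $A$ satisfies $y_j^\T A_{\omega_j}^{-1}y_j\le N$ for every $j$, \emph{accept} it and go to the next step.

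\smallskip
\textbf{De-tensorize:} Put $\bar A=(A^{-1}+\sqrt\eps\,I)^{-1}$. For each missing position $(i,j)$, let $\tau=\omega_j\cup\{i\}$. Let $v(s)$ be the tensorization of the vector that equals $x_j$ on $\omega_j$, equals $s$ in position $i$, and is zero elsewhere. Choose $\hat X_{ij}$ to be any $s$ with
\begin{equation}\label{eq:detensor}
v(s)^\T\bar A_\tau^{-1}v(s)\le 2N .
\end{equation}
For integer data, choose an integer $s$.

\smallskip
\textbf{Output:} The completed matrix $\hat X$.
\end{algorithm}

Algorithm~\ref{alg} is not given the rank, the coherence or the variety. Condition \eqref{eq:detensor} is a polynomial inequality of degree $2p$ in one variable.

\subsection{Generic coordinates and spread of the columns}

Some assumption on the coordinates is needed, since an entry cannot be recovered if it appears in no equation. We write $X=QX_0$, where $X_0$ is arbitrary and $Q\in\R^{d\times d}$. We say that $X$ is in \emph{generic coordinates} if $\Pi(Q)\ne0$, where $\Pi$ is the nonzero polynomial associated with $X_0$ in Lemma~\ref{lem:generic} below. This holds for almost every $Q$, including almost every small perturbation of the identity. Define the \emph{local rank}
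\[
R'=\max_{G\in\R^{m\times d}}\rank\,(GX_0)\op .
\]
Since $(Gx)\op$ is a linear function of $x\op$, we have $1\le R'\le R$.

Some assumption on the columns is needed too, since a component of the variety that contains only one column cannot be learned. We require \emph{one} of the following.
\begin{itemize}
\item[(A)] \emph{Incoherence.} For every $j$, $\;y_jy_j^\T\preceq\mu R\cdot\frac1N\sum_ly_ly_l^\T$.
\item[(B)] \emph{General position.} We have $R'=R$, and for every $n$, any $n$ of the vectors $y_j$ span at least $nR/N$ dimensions.
\end{itemize}
Condition (A) says that the row space of $X\op$ has coherence at most $\mu$ in the sense of \cite{CR}. The second part of (B) holds, for example, if any $R$ tensorized columns are independent. It places no bound on lengths or angles. Both conditions are unchanged by an invertible $Q$, so they are properties of $X_0$. Under (A) we use $\Gamma_{\rm pool}$. Under (B) we use $\Gamma_{\rm col}$ and set $\mu=2$ in all bounds.

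\section{Theory}\label{sec:theory}

\subsection{Limitations of low-rank completion in the tensor space}

For two lines and $p=m=2$, condition \eqref{eq:count} holds but the tensorized subspace is not determined by its canonical projections \cite[Example 2]{LADMC}. For other varieties the failure is much larger.

\begin{example}\label{ex:cone}
Let $p=2$, let $v_0,\dots,v_K$ be any basis of $\R^{K+1}$ with $K\ge2$, and take the union of the $K$ planes $\operatorname{span}(v_0,v_k)$. Suppose each plane contains three pairwise independent columns, so that $R=2K+1$. Identify $x^{\otimes2}$ with $xx^\T$. The column space of $X^{\otimes 2}$ contains $v_0u^\T+uv_0^\T$ for every $u\in\R^{K+1}$. If $X_{ij}$ is missing, we may add $v_0e_i^\T+e_iv_0^\T$ to the $j$th tensorized column without changing an observed monomial or raising the rank. So one missing entry makes the low-rank completion non-unique, in any coordinates. Yet \eqref{eq:count} holds with $m=\lceil2\sqrt K\rceil$.
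\end{example}

We therefore ask about the completion problem itself.

\begin{question}
For which $m$ can all matrices of tensorized rank at most $R$ that satisfy the assumptions above be completed? For which $m$ can this be done efficiently?
\end{question}

\subsection{A necessary condition}

\begin{proposition}\label{prop:lower}
Fix any measurable, possibly randomized, estimator that sees $m$ entries per column. For almost every $U\in\R^{d\times m}$ and $V\in\R^{m\times N}$, it returns $X=UV$ with probability zero.
\end{proposition}

\begin{proof}
Fix the patterns and the estimator's randomness. Let $v_j$ be the columns of $V$. On the set where all $m\times m$ minors of $U$ are nonzero, the map $(U,V)\mapsto(U,((Uv_j)_{\omega_j})_j)$ is a diffeomorphism onto its image, so it preserves null sets. For fixed observations with $(Uv_1)_{\omega_1}\neq0$, success requires the range of $U$ to contain a fixed nonzero vector. Since $m<d$, this is a null set of $U$. Apply Fubini's theorem.
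\end{proof}

These matrices have tensorized rank at most $M$. For large $N$, almost all of them satisfy (B), and a nonempty open set satisfies (A) with $\mu=3$ (use Corollary~\ref{cor:uos}(a) with $K=1$ and continuity). Hence no guarantee for the class of tensorized rank at most $R$ is possible when $M\le R$.

\subsection{Local equations}

For a pattern $\omega$, let $I_\omega\subset\R^D$ be the space of degree-$p$ forms in the variables of $\omega$ that vanish on all columns of $X$. Put $J=\sum_\omega I_\omega$, the sum being over all patterns.

\begin{lemma}\label{lem:generic}
Suppose $M>R'$. There is a nonzero polynomial $\Pi$, depending on $X_0,p,m$ and of degree at most $10N\,d!\,D^3$, such that if $\Pi(Q)\ne0$, then $Q$ is invertible and $X=QX_0$ has the following properties.
\begin{itemize}
\item[\rm(G1)] $\dim I_\omega=M-R'$ for every pattern $\omega$, and no nonzero column has a zero entry.
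\item[\rm(G2)] For every proper subspace $J'$ of $J$, a uniformly random pattern satisfies $I_\omega\not\subset J'$ with probability at least $1/D$.
\item[\rm(G3)] For every column $x$, pattern $\omega$ and $i\notin\omega$, the only common root of the polynomials
\[
t\mapsto f(x+te_i),\qquad f\in I_{(\omega\setminus\{a\})\cup\{i\}},\quad a\in\omega,
\]
is $t=0$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:generic}. Property (G3) says that the local equations determine each missing entry of each column, including columns at singular points. By the degree bound and the Schwartz--Zippel lemma, a random integer matrix $Q$ with $O(d\log d+\log(ND/\delta))$ bits per entry satisfies $\Pi(Q)\neq0$ with probability at least $1-\delta$.

\subsection{Sufficient conditions for efficient completion}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $X$ be in generic coordinates and satisfy {\rm(A)} or {\rm(B)}. Suppose that $M>R'$, which holds in particular under \eqref{eq:count}. Let $\delta\in(0,1)$ and
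\begin{equation}\label{eq:N}
N\ \ge\ C\mu R^2D^6m\log(2N/\delta).
\end{equation}
Then, with probability at least $1-\delta$ over the patterns, both of the following hold.
\begin{itemize}
\item[\rm(i)] There are $\eps_X,C_X>0$, depending only on $X,p,m$, such that for every $\eps\le\eps_X$, Algorithm~\ref{alg} makes $O(D^6\log(D/\eps))$ updates and returns $\hat X$ with
\[
\max_{i,j}|\hat X_{ij}-X_{ij}|\le C_X\,\eps^{1/(4p)} .
\]
\item[\rm(ii)] If $X$ has integer entries of absolute value at most $2^B$, where $B\ge1$, then Algorithm~\ref{alg} with $\eps=2^{-\lceil (NDB)^C\rceil}$ returns exactly $X$. With the rounding described in Lemma~\ref{lem:stop}, it uses a number of bit operations polynomial in $N$, $D$ and $B$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The conditioning of $X$, and its distance from non-generic position, affect only the required precision $\eps$. They do not affect the number of entries or columns.

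\begin{corollary}\label{cor:var}
Suppose the columns lie on an equidimensional complex projective variety of degree $K$ whose affine cone has dimension $r$. Then $M>R'$ in each of the following cases:
\[
\text{\rm(a)}\ \ m>K^{1/p}(r+p-1)-(p-1);\qquad\qquad \text{\rm(b)}\ \ p=K\ \text{ and }\ m=r+1 .
\]
\end{corollary}

\begin{proof}
(a) Chardin's bound on the Hilbert function \cite{Chardin} gives $R\le K\binom{r+p-1}p$. Since $m>r$,
\[
\frac{M}{\binom{r+p-1}{p}}=\prod_{i=0}^{p-1}\frac{m+i}{r+i}\ge\Big(\frac{m+p-1}{r+p-1}\Big)^p>K .
\]
(b) A generic linear image of the cone in $\mathbb C^{r+1}$ lies on a hypersurface of degree $K$. Hence the rows of $(GX_0)\op$ are dependent for generic $G$, and so for all $G$.
\end{proof}

For unions of subspaces, (A) and (B) are easy to check.

\begin{corollary}\label{cor:uos}
Suppose that for each $k\le K$ the matrix $X_0$ has $N/K$ columns of the form $U_kz$, where $U_k\in\R^{d\times r}$. Put $R_1=\binom{r+p-1}p$, so that $R\le KR_1$.
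\begin{itemize}
\item[\rm(a)] If the $U_k$ are arbitrary and the vectors $z$ are independent and uniform on the unit sphere, then {\rm(A)} holds with $\mu R=2KR_1$, with probability at least $1-KR_1e^{-N/(8KR_1)}$.
\item[\rm(b)] If $R'=KR_1$, and within each group any $R_1$ of the vectors $z\op$ are independent, then {\rm(B)} holds.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Let $\phi(z)\in\R^{R_1}$ list an orthonormal basis of the degree-$p$ forms on the sphere. Then $\E\phi\phi^\T=I$, and $\|\phi(z)\|^2=R_1$ by rotation invariance. By the matrix Chernoff bound \cite[Theorem 1.1]{Tropp}, a sum of $n$ independent copies of $\phi\phi^\T$ dominates $(n/2)I$ except with probability $R_1e^{-n/(8R_1)}$. When this holds in a group, each of its terms is dominated by $2KR_1/N$ times the sum. Within the group, $y_j$ is a fixed linear image of $\phi(z_j)$, so (A) follows.

(b) Here $R=R'=KR_1$, so the tensorized groups span independent spaces of dimension $R_1$. A set with $n_k$ columns from group $k$ has rank $\sum_k\min\{n_k,R_1\}\ge\sum_kn_kR/N$.
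\end{proof}

\subsection{Implications}

\subsubsection{Sample complexity}

Corollary~\ref{cor:var}(a) gives, for fixed $p$, the rate $m=O(K^{1/p}r)$ anticipated for equidimensional varieties in \cite[Section 2.1]{LADMC}. By Example~\ref{ex:cone}, LADMC itself cannot attain this rate in general. For $K\ge2$, taking $p=\lceil\log_2K\rceil$ gives $m=2r+p$ with $D=d^{O(\log K)}$. For varieties of fixed degree, part (b) gives polynomial time from $r+1$ entries per column.

For generic UoS, \cite[Proposition 3]{LADMC} gives $R'=KR_1$ when $m\ge\max\{m_0,2r\}$ and $p=2$, $r\le2$ or $K\le p$. In these cases, with equally many columns in general position on each subspace, Corollary~\ref{cor:uos}(b) applies. Theorem~\ref{thm:main} then removes the $p$ extra entries required in \cite{LADMC}, makes the number of columns polynomial, and supplies an algorithm, with no incoherence assumption. For $p=1$, it completes a sufficiently wide rank-$r$ matrix in generic coordinates from $r+1$ entries per column, assuming only that any $r$ columns are independent.

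\subsubsection{Tightness of bounds}

By Proposition~\ref{prop:lower} and Theorem~\ref{thm:main}, condition \eqref{eq:count} answers both parts of Question 1. This is a statement about the class of matrices of given tensorized rank. Particular varieties can need fewer entries, as the weaker hypothesis $M>R'$ already shows. The bound \eqref{eq:N} is not optimized, and it exceeds the $O(R(D-R))$ columns conjectured for LADMC in \cite{LADMC}.

\section{Conclusion}

The degrees-of-freedom count for nonlinear matrix completion gives the exact number of entries needed per column, and requiring polynomial time does not increase it. The local equations of the data determine the matrix and can be learned from polynomially many random patterns.

We have not determined the optimal number of columns or treated noisy observations. We also do not know whether incoherence can be dropped when $R'<R$.

\appendix

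\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first construct a reference matrix $Z$, which the algorithm never sees. We then show that the update increases $\det A^{-1}$ and, for $k=R'$, preserves $\tr(A^{-1}Z)\le1$. The denominators in $\Gamma$ are positive by (G1), because $X\ne0$, and under (B) no column is zero.

\subsection{A reference matrix}

\begin{lemma}\label{lem:weights}
There are weights $w_j\ge1$ and a number $L\le\mu R$, not depending on the patterns, such that
\begin{equation}\label{eq:lev}
w_jy_jy_j^\T\preceq LZ\quad\text{for all }j,\qquad\text{where}\quad Z=\frac1N\sum_jw_jy_jy_j^\T .
\end{equation}
Under {\rm(A)}, $w_j=1$ and $L=\mu R$. Under {\rm(B)}, $L=(1+\zeta/2)R$, and for integer $X$ the largest weight satisfies $\log w_{\max}\le(2N/\zeta)\log\sum_j\|y_j\|^2$.
\end{lemma}

\begin{proof}
Only (B) needs proof. Regard the $y_j$ as vectors in $\R^R$, using an orthonormal basis of their span. For $t\in\R^N$ put
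\[
\Phi(t)=\log\det\Big(\sum_je^{t_j}y_jy_j^\T\Big)-\frac RN\sum_jt_j .
\]
By the Cauchy--Binet formula, the determinant is $\sum_S\nu_S\exp(\sum_{j\in S}t_j)$. Here $S$ ranges over the index sets of bases and $\nu_S>0$ is the Gram determinant of $S$.

Order the indices so that $t_1\ge\dots\ge t_N$, and choose a basis $S$ greedily. The number $r_n$ of its elements among the first $n$ indices is the rank of $y_1,\dots,y_n$. So $r_n\ge nR/N$, with equality at $n=N$, and
\[
\sum_{j\in S}t_j-\frac RN\sum_jt_j=\sum_{n<N}\Big(r_n-\frac{nR}N\Big)(t_n-t_{n+1})\ge0 .
\]
Thus $\Phi\ge\log\nu_{\min}$. With $\lambda=\zeta R/(2N)$, the function $\Phi(t)+\lambda\|t\|_1$ therefore has a minimizer $t$. There $|\partial_j\Phi|\le\lambda$, which gives
\[
e^{t_j}y_j^\T\Big(\sum_le^{t_l}y_ly_l^\T\Big)^{-1}y_j\le(1+\zeta/2)R/N .
\]
This is \eqref{eq:lev} for $w_j=\exp(t_j-\min_lt_l)$. Moreover, $\log w_{\max}\le\|t\|_1\le(\Phi(0)-\log\nu_{\min})/\lambda$. For integer $X$ we have $\nu_{\min}\ge1$ and $\Phi(0)\le R\log\sum_j\|y_j\|^2$.
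\end{proof}

The numbers $w_jy_j^\T Z^{+}y_j$ have average $R$, so $L\ge R\ge1$. By (G1), each $Z_\omega$ has rank $R'$ and kernel $I_\omega$. Since $w_j\ge1$,
\[
\lambda_{R'}(Z_\omega)\ \ge\ \sigma:=\min_{\omega'}\lambda_{R'}\Big(\Big(\frac1N\sum_jy_jy_j^\T\Big)_{\omega'}\Big)>0 .
\]
From now on, $\eps$ is small enough that
\begin{equation}\label{eq:eps}
\eps\tr Z\le1,\qquad \sqrt\eps\,\max_j\|y_j\|^2\le1,\qquad 2NDw_{\max}\,\eps\le\eta\sigma .
\end{equation}

\subsection{Two properties of the sample}

For a function $g(j,\omega)$, write
\[
\hat g=\frac1N\sum_jg(j,\omega_j),\qquad \bar g=\frac1N\sum_j\E_\omega\,g(j,\omega).
\]
Each $A\succ0$ defines five functions with values in $[0,L]$:
\begin{gather*}
g_1=\min\{L,\tr(A_\omega^{-1}Z)\},\qquad g_2=\min\{L,\,w_jy_j^\T A_\omega^{-1}y_j\},\\
g_3=\min\{L,\,w_jy_j^\T A_\omega^{-1}ZA_\omega^{-1}y_j\},\\
g_4=L\cdot\mathbf 1\{y_j^\T A_\omega^{-1}y_j>N\},\qquad g_5=\mathbf 1\{\tr(A_\omega^{-1}Z)>2Nw_{\max}\}.
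\end{gather*}
Put $\xi=\zeta/(12\sqrt R)$.

\begin{lemma}\label{lem:sample}
Under \eqref{eq:N}, the following hold with probability at least $1-\delta$.
\begin{itemize}
\item[\rm(S1)] For all $A\succ0$ and $i=1,\dots,5$, we have $\big|\sqrt{\hat g_i}-\sqrt{\bar g_i}\big|\le\xi$.
\item[\rm(S2)] For every set $S$ of at least $(1-\frac1{4D})N$ indices, $\sum_{j\in S}I_{\omega_j}=J$.
\end{itemize}
\end{lemma}

\begin{proof}
(S1) Fix $i$ and write $g=g_i$. For fixed $A$, $\hat g$ is an average of independent variables in $[0,L]$. The Chernoff bound for either tail at a value $u$ is $\exp(-\frac NL(u\log(u/\bar g)-u+\bar g))$, and $u\log(u/\bar g)-u+\bar g\ge(\sqrt u-\sqrt{\bar g})^2$. Hence
\begin{equation}\label{eq:chernoff}
\Pr\big(|\sqrt{\hat g}-\sqrt{\bar g}|>\xi/3\big)\le2\exp(-N\xi^2/(9L)).
\end{equation}

To make this uniform in $A$, we use Warren's theorem \cite{Warren} in the form given in \cite{GJ}: $n$ real polynomials of degree at most $k$ in $v\le n$ variables realize at most $(8ekn/v)^v$ sign vectors in $\{-,0,+\}^n$.

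The rational function of $A$ inside $g(j,\omega)$ becomes a polynomial of degree at most $2D$ after multiplication by $(\det A_\omega)^2>0$. For $i\le3$, compare this function with each multiple of $\xi^2/9$ from $0$ up to the first one that is at least $L$. For $i=4,5$, compare it with the threshold in the definition. By \eqref{eq:N}, there are at most $N$ thresholds and at most $N^m$ patterns. Over all $(j,\omega)$, this gives at most $N^{m+2}$ polynomials of degree at most $2D$ in at most $D^2$ variables. Their signs divide the positive definite matrices into $\exp(O(D^2m\log N))$ classes.

Within a class, each $g(j,\omega)$ varies by at most $\xi^2/9$. So $\sqrt{\hat g}$ and $\sqrt{\bar g}$ each vary by at most $\xi/3$. Apply \eqref{eq:chernoff} to one representative of each class. Since $L/\xi^2=O(\mu R^2D^4)$, condition \eqref{eq:N} makes the total failure probability at most $\delta/2$.

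(S2) Any sum of spaces $I_\omega$ is a sum of at most $D$ of them, so there are at most $(N^m+1)^D$ such sums. Fix one, $J'\ne J$. By (G2) and the Chernoff bound, more than $N/(2D)$ indices satisfy $I_{\omega_j}\not\subset J'$, except with probability $e^{-N/(8D)}$. Every set $S$ as in the statement then contains one of these indices. A union bound gives failure probability at most $\delta/2$.
\end{proof}

Assume (S1) and (S2) from here on. Neither involves $\eps$, and the rest of the proof is deterministic.

\subsection{Analysis of the rescaling step}

\begin{lemma}\label{lem:stop}
For each $k<M$, the matrix $A$ stays positive definite and the inner loop stops after $O(D^5\log(D/\eps))$ updates. This remains true if the right side $W'$ of \eqref{eq:update} is replaced by any symmetric $W''$ with $W'/(1+h\zeta)\preceq W''\preceq W'$. Such a $W''$ can be chosen with entries of bit length polynomial in $D$ and $\log(1/\eps)$.
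\end{lemma}

\begin{proof}
Let $H=A^{1/2}(\Lambda-k\Gamma)A^{1/2}$. By \eqref{eq:proj} and \eqref{eq:soft}, $A^{1/2}\Lambda A^{1/2}$ has eigenvalues in $[0,1]$ and trace at most $M$. The matrix $A^{1/2}\Gamma A^{1/2}$ is positive semidefinite with trace one. Therefore
\[
\|H\|_F^2\le M+k^2\le D^2,\qquad \tr H=\rho(A)-k>\eta .
\]
In particular $\|hH\|\le1/2$, so the new matrix is positive definite. Using $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, and allowing for rounding, $\log\det A^{-1}$ increases by at least
\[
h\eta-h^2D^2-2Dh\zeta=h\eta/4 .
\]
On the other hand, $\Lambda\preceq\eps^{-1}I$ and $\Gamma\succeq0$. After $t$ updates, $A^{-1}\preceq(\eps+t/\eps)I$. Hence $th\eta/4\le D\log(1+t/\eps^2)$. Since $h\eta=1/(1024D^4)$, this gives the bound on $t$.

Finally, $\det W'\ge\eps^D$ and $\|W'\|\le(1+t)/\eps$. So the logarithms of all eigenvalues of $W'$ are bounded in absolute value by a polynomial in $D$ and $\log(1/\eps)$. Rounding the entries of $W'/(1+h\zeta/2)$ to polynomially many bits gives a valid $W''$.
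\end{proof}

The next lemma is the main estimate. It holds at every $A$ in the stated set, so the algorithm needs no special initialization.

\begin{lemma}\label{lem:safe}
If $\tr(A^{-1}Z)\le1$, then $\tr((\Lambda-R'\Gamma)Z)\le\zeta$. Consequently $\tr(A^{-1}Z)\le1$ throughout the loop with $k=R'$.
\end{lemma}

\begin{proof}
By \eqref{eq:proj}, $\tr(A_\omega^{-1}Z)\le1$ for every $\omega$. Together with \eqref{eq:lev}, this shows that the truncations in $g_1,g_2,g_3$ are inactive. Put $u=\E_\omega\tr(A_\omega^{-1}Z)\in[0,1]$. Then $\bar g_1=\bar g_2=u$, so (S1) gives
\[
|\hat g_1-u|\le3\xi,\qquad|\hat g_2-u|\le3\xi .
\]
In particular,
\begin{equation}\label{eq:upper}
\tr(\Lambda Z)\le\hat g_1\le u+3\xi .
\end{equation}

\emph{Case} (A). The matrix $A_\omega^{-1}Z$ has $R'$ nonzero eigenvalues, all positive. By the Cauchy--Schwarz and Jensen inequalities,
\[
\bar g_3=\E_\omega\tr\big((A_\omega^{-1}Z)^2\big)\ge u^2/R' .
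\]
So $\sqrt{R'\hat g_3}\ge u-\sqrt R\,\xi$ by (S1). Since $w_j=1$,
\[
R'\tr(\Gamma_{\rm pool}Z)=\frac{R'\hat g_3}{\hat g_2}\ge2\sqrt{R'\hat g_3}-\hat g_2\ge u-(2\sqrt R+3)\xi .
\]
Subtracting this from \eqref{eq:upper} leaves at most $(2\sqrt R+6)\xi\le\zeta$.

\emph{Case} (B). By \eqref{eq:lev}, $b_j^\T Zb_j\ge w_j(b_j^\T y_j)^2/L$. Since $R'=R$,
\[
R'\tr(\Gamma_{\rm col}Z)\ge\frac RL\cdot\frac1N\sum_jw_j\,b_j^\T y_j=\frac{\hat g_2}{1+\zeta/2}\ge u-3\xi-\zeta/2 .
\]
Subtracting this from \eqref{eq:upper} leaves at most $6\xi+\zeta/2\le\zeta$.

Initially $\tr(A^{-1}Z)=\eps\tr Z\le1$. After an update the trace is at most $(1+h\zeta)/(1+h\zeta)=1$, and rounding can only decrease it.
\end{proof}

\begin{lemma}\label{lem:accept}
The algorithm accepts at $k=R'$ and at no smaller $k$.
\end{lemma}

\begin{proof}
For $k=R'$, Lemma~\ref{lem:safe} and $w_j\ge1$ give
\begin{equation}\label{eq:inside}
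y_j^\T A_{\omega_j}^{-1}y_j\le y_j^\T A^{-1}y_j\le N\tr(A^{-1}Z)\le N ,
\end{equation}
so the test is passed.

Now let $A$ be any matrix that passes the test, so that $\hat g_4=0$. Call $\omega$ \emph{bad} if $t:=\tr(A_\omega^{-1}Z)>2Nw_{\max}$. For a bad $\omega$, the numbers $w_jy_j^\T A_\omega^{-1}y_j$ have average $t$ and are at most $Lt$. So a fraction at least $1/(2L)$ of them exceed $t/2$, and for these $y_j^\T A_\omega^{-1}y_j>N$. Thus $\bar g_4\ge\bar g_5/2$. Applying (S1) twice gives $\bar g_5\le2\xi^2$ and then $\hat g_5\le6\xi^2$.

If $\omega$ is not bad, then $A_\omega\succeq Z_\omega/(2Nw_{\max})$. By \eqref{eq:eps}, its $R'$ largest eigenvalues contribute at least $R'-\eta$ to the inner sum in \eqref{eq:soft}. Therefore
\[
\rho(A)\ge(1-6\xi^2)(R'-\eta)>R'-1+\eta .
\]
No loop with $k<R'$ can end at such an $A$.
\end{proof}

\subsection{Recovery of the missing entries}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
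Lemma~\ref{lem:stop} bounds the number of updates. By Lemmas~\ref{lem:safe} and~\ref{lem:accept}, the accepted matrix satisfies $A\succeq Z$ and $\rho(A)\le R'+\eta$. Write $\|f\|_{\bar A}=(f^\T\bar Af)^{1/2}$.

\emph{Equations on most sampled patterns.} Since $A\succeq Z$, the $R'$ largest eigenvalues of each $A_{\omega_j}$ contribute at least $R'-\eta$ to the inner sum in \eqref{eq:soft}. The others therefore contribute at most $2\eta$ on average. So the set
\[
S=\{j:\lambda_{R'+1}(A_{\omega_j})\le\eps\}
\]
omits at most $4\eta N=N/(4D)$ indices.

Fix $j\in S$, and let $E$ be the span of the last $M-R'$ eigenvectors of $A_{\omega_j}$. A unit vector $f\in E$ has $f^\T Zf\le f^\T Af\le\eps$, so it lies within $\sqrt{\eps/\sigma}$ of $I_{\omega_j}$. The two spaces have equal dimension. Hence every unit vector of $I_{\omega_j}$ also lies within $\sqrt{\eps/\sigma}$ of $E$. Split such a vector into its projection on $E$ and a remainder. Using $\bar A\preceq A$ on the first part and $\bar A\preceq\eps^{-1/2}I$ on the second gives
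\begin{equation}\label{eq:small}
\|f\|_{\bar A}\le(1+\sigma^{-1/2})\,\eps^{1/4}\|f\|\qquad(f\in I_{\omega_j},\ j\in S).
\end{equation}

\emph{Equations on all patterns.} Fix a basis of each $I_\omega$, and let $\mathcal F$ be the union of these bases. By (S2), the members of $\mathcal F$ that belong to patterns $\omega_j$ with $j\in S$ include a basis of $J$. Expand any $f\in\mathcal F$ in that basis. Only finitely many bases can occur, so \eqref{eq:small} gives
\[
\|f\|_{\bar A}\le C_1\eps^{1/4}\qquad(f\in\mathcal F),
\]
where $C_1$ depends only on $X,p,m$.

\emph{A missing entry.} The true value $s=X_{ij}$ satisfies \eqref{eq:detensor}. Indeed, by \eqref{eq:proj}, \eqref{eq:eps} and \eqref{eq:inside},
\[
y_j^\T\bar A_\tau^{-1}y_j\le y_j^\T A^{-1}y_j+\sqrt\eps\,\|y_j\|^2\le N+1 .
\]
Let $s=X_{ij}+t$ be any solution of \eqref{eq:detensor}. Let $\mathcal F_\tau$ consist of the members of $\mathcal F$ that belong to patterns contained in $\tau$. The Cauchy--Schwarz inequality gives
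\begin{equation}\label{eq:resid}
|f(x_j+te_i)|=|f^\T v(s)|\le\sqrt{2N}\,\|f\|_{\bar A}\le\sqrt{2N}\,C_1\eps^{1/4}\qquad(f\in\mathcal F_\tau).
\end{equation}
By (G3), these polynomials in $t$ have $0$ as their only common root. In particular one of them is nonconstant, of degree at most $p$. Using that polynomial near $0$ and near infinity, and compactness in between, we get
\[
\max_{f\in\mathcal F_\tau}|f(x_j+te_i)|\ge c\min\{|t|^p,1\}\qquad(t\in\R).
\]
One constant $c>0$ serves for the finitely many triples $(j,\omega,i)$. Together with \eqref{eq:resid}, this proves (i).

\emph{Integer data.} By Cramer's rule, we may take $\mathcal F$ to consist of integer vectors with entries at most $\beta=D!\,2^{pBD}$ in absolute value. The coefficients in the expansions above are then at most $D!\,\beta^D$. The nonzero eigenvalues of an integer positive semidefinite matrix have product at least one, so $\sigma\ge N^{-1}(ND2^{2pB})^{-D}$. Since $p\le D$, these bounds and Lemma~\ref{lem:weights} show that $\log C_1$, $\log(1/\sigma)$ and $\log w_{\max}$ are at most polynomial in $N,D,B$.

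For $C$ large enough, the stated $\eps$ therefore satisfies \eqref{eq:eps} and makes the right side of \eqref{eq:resid} less than one. For integer $s$ the left side is an integer, so it vanishes. By (G3), $s=X_{ij}$.

This $\eps$ may be taken to be an even power of $1/2$, halving it if necessary, so that all the arithmetic is rational. Each update then uses polynomially many operations on numbers of polynomial length, by Lemma~\ref{lem:stop}. An integer solution of \eqref{eq:detensor} is found in polynomial time by isolating the real roots of a univariate polynomial. This proves (ii).
\end{proof}

\section{Proof of Lemma~\ref{lem:generic}}\label{app:generic}

Since $M>R'\ge1$, we have $m\ge2$. For $G\in\R^{m\times d}$, let $I(G)$ be the space of degree-$p$ forms in $z\in\R^m$ that vanish on the columns of $GX_0$.

\paragraph{A polynomial basis of equations.}
Choose an $R'\times R'$ minor $\Delta(G)$ of $(GX_0)\op$ that is not identically zero. For each of the $M-R'$ rows $l$ outside this minor, border the minor with row $l$ and with the column $z\op$. Call the resulting determinant $F_l(G;z)$. It has degree $p$ in $z$ and degree $pR'$ in $G$.

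By the maximality of $R'$, we have $F_l(G;\cdot)\in I(G)$ for every $G$. In $F_l$, monomial $l$ has coefficient $\pm\Delta(G)$, and the other monomials outside the minor do not occur. So the $F_l(G;\cdot)$ form a basis of $I(G)$ whenever $\Delta(G)\ne0$.

We claim that
\begin{equation}\label{eq:pure}
\text{for each }c\le m\text{ there is an }l\text{ with }F_l(G;e_c)\not\equiv0 .
\end{equation}
Choose $l_0,G',z'$ with $F_{l_0}(G';z')\ne0$, and an invertible $T$ with $Te_c=z'$. For every $G$, the form $z\mapsto F_{l_0}(TG;Tz)$ lies in $I(G)$. Its value at $e_c$ is a polynomial in $G$ that is nonzero at $T^{-1}G'$. Take $G$ at which this value and $\Delta(G)$ are both nonzero, and expand the form in the basis $F_l(G;\cdot)$. This proves \eqref{eq:pure}.

We now build $\Pi$ as a product of nonzero polynomials.

\paragraph{Property (G1).}
Include the factor $\det Q$, the entries of $Qx^0$ for each nonzero column $x^0$ of $X_0$, and $\Delta(G)$ for each matrix $G$ formed by $m$ distinct rows of $Q$ in any order.

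\paragraph{Property (G2).}
Among the $Q$ at which the preceding factors are nonzero, let $n\le D$ be the largest value of $\dim J$. At a maximizer, choose a basis of $J$ from the forms $F_l$ attached to the patterns. Let $\omega^{(1)},\dots,\omega^{(n)}$ be the patterns used, with repetition allowed. Some $n\times n$ minor $\Theta(Q)$ of the coefficient matrix of these forms is a nonzero polynomial. Include $\Theta(PQ)$ in $\Pi$ for every permutation matrix $P$.

If $\Pi(Q)\ne0$, then $\sum_kI_{\pi(\omega^{(k)})}$ has dimension at least $n$ for every permutation $\pi$, and so equals $J$. Given a proper subspace $J'$, each $\pi$ thus has some $k$ with $I_{\pi(\omega^{(k)})}\not\subset J'$. For uniformly random $\pi$, each $\pi(\omega^{(k)})$ is a uniformly random pattern. A union bound gives $1\le n\Pr(I_\omega\not\subset J')$.

\paragraph{Property (G3).}
Fix a column $x^0$ of $X_0$, a pattern $\omega$, and $i\notin\omega$. Write $q_1,\dots,q_d$ for the rows of $Q$. For $a\in\omega$, let $G_a$ have first row $q_i$, followed by the rows $q_b$ with $b\in\omega\setminus\{a\}$. Put
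\[
\varphi_{a,l}(Q,t)=F_l(G_a;\,G_ax^0+te_1).
\]
These are among the polynomials in (G3), for $x=Qx^0$. By \eqref{eq:pure} with $c=1$, for each $a$ some $\varphi_{a,l}$ has degree exactly $p$ in $t$.

Suppose that all the $\varphi_{a,l}$ share an irreducible factor $\psi\in\R[Q,t]$ that has positive degree in $t$ and is not a multiple of $t$. The polynomial $\varphi_{a,l}$ involves only $t$ and the rows of $G_a$. The only row common to all the $G_a$ is $q_i$, so $\psi=\psi(q_i,t)$.

Fix $a$. By \eqref{eq:pure} with $c=2$, we can choose a real value $G$ of $G_a$ such that
\begin{itemize}
\item $\Delta(G)\ne0$;
\item some $F\in I(G)$ has $F(e_2)\ne0$;
\item the leading and constant coefficients of $\psi(q_i,\cdot)$ are nonzero.
\end{itemize}
Then $\psi(q_i,\cdot)$ has a complex root $t_0\ne0$. For $\lambda\in\R$, let $T_\lambda=I+\lambda e_2e_1^\T$. The matrix $T_\lambda G$ has the same first row as $G$. Since $\psi$ depends on no other row,
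\[
F_l(T_\lambda G;\,T_\lambda Gx^0+t_0e_1)=0\qquad\text{for all }l\text{ and }\lambda .
\]
For all but finitely many $\lambda$ we have $\Delta(T_\lambda G)\ne0$, so every form in $I(T_\lambda G)$ vanishes at this point. One such form is $F\circ T_\lambda^{-1}$. Hence
\[
F(Gx^0+t_0e_1-\lambda t_0e_2)=0
\]
for infinitely many $\lambda$. But the coefficient of $\lambda^p$ on the left is $(-t_0)^pF(e_2)\ne0$, a contradiction.

By Gauss's lemma, the greatest common divisor of the $\varphi_{a,l}$ in $\R(Q)[t]$ is therefore a power of $t$, and it divides $t^p$. Clearing denominators in a B\'ezout identity gives
\begin{equation}\label{eq:bezout}
\sum_{a,l}\theta_{a,l}(Q,t)\,\varphi_{a,l}(Q,t)=\Xi(Q)\,t^p
\end{equation}
with polynomials $\theta_{a,l}$ and $\Xi\ne0$. Include $\Xi$ in $\Pi$ for every choice of $x^0$, $\omega$ and $i$. If $\Xi(Q)\ne0$, then \eqref{eq:bezout} excludes a nonzero common root, which is (G3).

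\paragraph{The degree of $\Pi$.}
In the B\'ezout identity over $\R(Q)$, single out one $\varphi_{a,l}$ of degree $p$ in $t$ and reduce the other multipliers modulo it. All multipliers then have degree less than $p$ in $t$. Their coefficients solve $2p$ linear equations whose entries have degree at most $pD$ in $Q$. By Cramer's rule, we can take $\deg\Xi\le2p^2D$. Also $\deg\Theta\le pD^2$ and $\deg\Delta\le pD$. Since $p,d\le D$, every factor of $\Pi$ has degree at most $2D^3$. There are at most $5N\,d!$ factors. \qed

\end{document}
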